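\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\veps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MP}{Mar\v{c}enko--Pastur}

\title{A note on the cost of computing the \MP\ density\\ of a time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limiting spectral distribution of the sample covariance matrix of independent
copies of a linear process is defined by an equation containing an integral of the
spectral density $f$. We find, up to constant factors, the worst-case number of
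exact evaluations of this integral that a deterministic adaptive algorithm needs
to compute the limiting density with uniform error $\delta$. Let the dimension to
sample size ratio be $c\ne1$, let $2\pi f$ have range $[a,b]$ with $0<a<b$, and let
the $\ell^1$ norm of the filter $(\phi_k)$ be bounded by a large constant. The
number is then $\log(1/\delta)$, $\log^2(1/\delta)$ or $1/\delta$, according as
$b/a$ is below, at or above the Baik--Ben Arous--P\'ech\'e threshold $1+c^{-1/2}$.
Above the threshold it remains $1/\delta$ under a large bound on
$\sum(1+k)^\beta|\phi_k|$ for any $\beta<1/2$, and falls to $\log(1/\delta)$ at
$\beta=1/2$.
\end{abstract}

\section{Introduction}

Consider the linear process $z_t=\sum_{k\ge0}\phi_k\veps_{t-k}$, with a real
absolutely summable filter $(\phi_k)$ and standardised i.i.d.\ errors having a
fourth moment. Its spectral density is
\begin{equation}\label{sd}
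 f(\la)=\frac1{2\pi}\Big|\sum_{k\ge0}\phi_ke^{ik\la}\Big|^2 .
\end{equation}
Observe $p$ independent copies at $n$ consecutive times and let $p/n\to c>0$.
Extending the theorem of \citet{MP}, \citet{Yao} showed that the $p\times p$
sample covariance matrix has a limiting spectral distribution (LSD) $F$, whose
Stieltjes transform $s=s(z)$ solves
\begin{equation}\label{sol}
 z=-\frac1s+A(s),\qquad
 A(s)=\frac1{2\pi}\int_0^{2\pi}\frac{d\la}{cs+\{2\pi f(\la)\}^{-1}}
     =\int\frac{t\,dH(t)}{1+cst}.
\end{equation}
Here $H$ is the law of $2\pi f(\la)$ for a uniform frequency $\la$. The same limit
holds for all regular stationary processes \citep{MePe}.

To obtain the density $h$ of $F$, Yao iterates the map $s\mapsto\{A(s)-z\}^{-1}$
at points $z$ close to the real axis. He remarks that the many calls to $A$ make
this slow, and he computes $A$ in closed form for ARMA(1,1) processes. Faster
methods have appeared since. \citet{Dob} integrates a differential equation for
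$s$, proves convergence, and finds in experiments a large gain over the
fixed-point method. \citet{LW} parametrise the density by an auxiliary variable.
For free convolutions of measures with regular edges, \citet{ON} and \citet{CY}
reach high accuracy by series expansions and contour integrals.

In this note we ask how few calls to $A$ \emph{any} deterministic method can make.
We give matching upper and lower bounds for Yao's class of filters and for each of
its polynomially weighted subclasses, when $c\ne1$ and $f>0$. The answer has two
sharp transitions. One is in the ratio $\max f/\min f$ and the other is in the
decay of the filter.

We know of no earlier lower bound for this problem, and of no optimal uniform rate
that is free of regularity assumptions on $F$. The closest results of this type
concern moment matching. The first $N$ moments determine a measure on an interval
within $O(1/N)$ in Wasserstein distance \citep{KV}, and related lower bounds are
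known for matrix--vector queries \citep{MMRS}. Those bounds are in a weak metric.
We obtain the order $1/N$ for the density $h$ in the uniform norm, with no loss at
the points where $h$ vanishes, although \eqref{sol} can be unstable there.

\section{The optimal number of calls for linear processes}

Fix $0<a<b$ and $c\in(0,\infty)$ with $c\ne1$. (For $c=1$ the density is unbounded
at the origin.) Equation \eqref{sol} defines a law $F$ for every probability
measure $H$ on $[a,b]$. It has mass $(1-1/c)^+$ at the origin and a continuous
density $h$ on $(0,\infty)$. We write $\|\cdot\|_\infty$ for the uniform norm on
$(0,\infty)$.

For $\beta\ge0$, let $\CF_\beta(L)$ be the set of spectral densities \eqref{sd}
with
\[
 \sum_{k\ge0}(1+k)^\beta|\phi_k|\le L,\qquad \min 2\pi f=a,\qquad \max 2\pi f=b .
\]
The case $\beta=0$ corresponds to the summability assumption of \citet{Yao}.

An \emph{algorithm with $N$ calls} knows $a,b,c,\beta,L$. It chooses complex points
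$s_1,\dots,s_N$ outside $[-\frac1{ac},-\frac1{bc}]$ and receives the exact values
$A(s_j)$. Each point may depend on the earlier answers. It then returns a function
$\widehat h$. All its rules are deterministic, and other computation is free. Put
\[
 e_N=\inf_{\text{algorithms}}\ \sup_{f\in\CF_\beta(L)}\|\widehat h-h\|_\infty .
\]
A \emph{general call} returns $\int\psi\,dH$ for a bounded complex Borel function
$\psi$ on $[a,b]$ chosen by the algorithm. Values of $A$, values of its derivatives
and moments of $H$ are all general calls.

\begin{theorem}\label{th:main}
Let $0<a<b$, $c\ne1$, $\beta\ge0$ and $r_c=1+c^{-1/2}$. For every sufficiently
large $L$ there are constants $\kappa,C>0$ such that the following holds for all
large $N$.
\begin{enumerate}
\item If $b/a<r_c$, or if $b/a=r_c$ and $\beta>0$, or if $\beta\ge1/2$, then
\[ e^{-CN}\le e_N\le e^{-\kappa N}.\]
\item If $b/a=r_c$ and $\beta=0$, then
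\[ e^{-C\sqrt N}\le e_N\le e^{-\kappa\sqrt N}.\]
\item If $b/a>r_c$ and $\beta<1/2$, then
\[ \kappa/N\le e_N\le C/N .\]
\end{enumerate}
The upper bounds are attained with real points $s_j$ fixed in advance. The lower
bounds hold even for adaptive algorithms making general calls.
\end{theorem}

All proofs are given in Section~\ref{proofs}. The three cases are exhaustive, and
an error $\delta$ costs respectively of order $\log(1/\delta)$, $\log^2(1/\delta)$
and $1/\delta$ calls. The number $r_c$ is the threshold of \citet{BBP}, above which
a spike $b$ in a population of eigenvalues equal to $a$ produces an outlier. The
theorem concerns the whole curve $h$. We do not determine the cost of a single
value $h(x)$, nor that of randomised algorithms.

The upper bound in the third case rests on a stability estimate which has the
following form in terms of moments.

\begin{theorem}\label{th:mom}
Let $c\ne1$ and let $H,\wt H$ be probability measures on $[a,b]$ with the same
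first $N\ge1$ moments. Their LSD densities satisfy
\begin{equation}\label{point}
 |h(x)-\wt h(x)|\le\frac CN\,e^{-\kappa Nh(x)},\qquad x>0,
\end{equation}
where $\kappa,C>0$ depend only on $a,b,c$. If $b/a>r_c$, the resulting order $1/N$
for $\|h-\wt h\|_\infty$ cannot be improved.
\end{theorem}

In particular, replacing the integral in \eqref{sol} by the $N$-point Gauss rule of
$H$ changes the density by $O(1/N)$ everywhere, and by an exponentially small
amount at each point where it is positive.

\subsection{Zeros of the density}

The exponent $1/2$ also marks a change in the shape of the LSD. The description of
the support in \citet[Section 2.1]{Yao} treats $f$ as a smooth function, which
absolute summability does not guarantee. It is known that a thin population law can
destroy the square-root behaviour at an edge \citep{KLP}. For linear processes the
density can degenerate on a much larger set.

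\begin{proposition}\label{prop}
Let $0<a<b$ and $c\ne1$.
\begin{enumerate}
\item If $f\in\CF_{1/2}(L)$, then $h$ is positive in the interior of the support
of $F$.
\item If $\beta<1/2$, $b/a>r_c$ and $L$ is large, there is $f\in\CF_\beta(L)$ for
which $h$ vanishes on a subset of the support of $F$ of positive Lebesgue measure.
\end{enumerate}
\end{proposition}

\subsection{Application to ARMA processes}

For $z_t=\phi z_{t-1}+\veps_t+\theta\veps_{t-1}$ with $0\le\phi,\theta<1$ we have
\[
 \frac ba=\left\{\frac{(1+\phi)(1+\theta)}{(1-\phi)(1-\theta)}\right\}^2 .
\]
The four models plotted by \citet{Yao} have $c=0.2$, hence $r_c=1+\sqrt5$, and
$b/a\ge49/9$. All of them lie above the threshold. Their filters decay
geometrically, so they belong to $\CF_{1/2}(L)$ for some $L$, and
$O(\log(1/\delta))$ calls give the entire curve without a closed form for $A$.
With the same $a,b,c$ and only a large bound on $\sum|\phi_k|$, a guaranteed error
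$\delta$ requires of order $1/\delta$ calls.

\section{A method attaining the bounds}\label{sec:algo}

The matrix dimensions play no further role, and we use the letter $n$ freely.

\begin{description}
\item[Algorithm] Let $n=\lfloor N/2\rfloor\ge1$. Take $y_j=e^{-j/\sqrt n}$ for
$1\le j\le n$, and take $y_{n+1},\dots,y_N$ in $[1/3,1/2]$, all $N$ numbers being
distinct. Call $A$ at the points
\[ s_j=-\frac{1-y_j^2}{c\,(b-ay_j^2)},\qquad 1\le j\le N .\]
Find a probability measure $\wt H$ on $[a,b]$ with
$\int t(1+cs_jt)^{-1}d\wt H(t)=A(s_j)$ for all $j$. Return the LSD density $\wt h$
of $\wt H$.\hfill$\blacksquare$
\end{description}

The first $n$ nodes are those of \citet{New} for the rational approximation of
$|x|$. Finding $\wt H$ is a linear feasibility problem. By Carath\'eodory's theorem
it has a solution with at most $N+1$ atoms, and for this solution \eqref{sol} is a
polynomial equation. We make no claim about rounding errors.

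\begin{proposition}\label{prop:alg}
Let $c\ne1$. For every probability measure $H$ on $[a,b]$ and every choice of
$\wt H$ in the algorithm, \eqref{point} holds. Moreover:
\begin{enumerate}
\item $\|h-\wt h\|_\infty\le Ce^{-\kappa N}$ if $b/a<r_c$. The same holds in the
other situations of case~1 of Theorem~\ref{th:main}, provided that $H$ and $\wt H$
both come from $\CF_\beta(L)$.
\item $\|h-\wt h\|_\infty\le Ce^{-\kappa\sqrt N}$ if $b/a=r_c$.
\end{enumerate}
\end{proposition}

When $f\in\CF_\beta(L)$, some member of this class fits the data, and $\wt H$ may
be taken from it. So Proposition~\ref{prop:alg} contains all the upper bounds of
Theorem~\ref{th:main}.

\section{Proofs}\label{proofs}

The positive constants $C,\kappa$ may change from line to line. They depend only on
$a,b,c$, and on $\beta,L$ when the class is involved. A tilde or a subscript on $H$
is passed on to all objects built from it. We write $G_\rho(w)=\int(w-t)^{-1}d\rho(t)$.

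\subsection*{Preliminaries}

In the variable $\om(z)=-1/\{cs(z)\}$, equation \eqref{sol} reads $z=\Phi(\om)$,
where
\[
 \Phi(w)=cw+A\Big(-\frac1{cw}\Big)=cw+\int\frac{tw}{w-t}\,dH(t).
\]
This is the type of equation studied by \citet{Biane}. With
$I(w)=\int t^2|w-t|^{-2}dH(t)$ we have
\begin{align}
 \Phi(w)&=w\{c-I(w)\}+|w|^2\int\frac{t\,dH(t)}{|w-t|^2},\label{id1}\\
 \Phi(w)-\Phi(w')&=(w-w')\Big\{c-\int\frac{t^2\,dH(t)}{(w-t)(w'-t)}\Big\}.\label{id2}
\end{align}
The law $F$ is carried by $[0,X]$, where $X=b(1+\sqrt c)^2$. We use the following
facts from \citet{SC}, written in the variable $\om$.
\begin{itemize}
\item[(S1)] For $z\in\CC^+$, $\om(z)$ is the only solution of $\Phi(w)=z$ in
$\CC^+$.
\item[(S2)] For $x>0$, $s(z)$ has a finite limit $s(x)$ as $z\to x$ in $\CC^+$, and
$h(x)=\Im s(x)/\pi$.
\item[(S3)] A point $x>0$ is outside the support of $F$ if and only if $x=\Phi(u)$
for a real $u\ne0$ outside the support of $H$ with $\Phi'(u)>0$. In that case
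$u=-1/\{cs(x)\}$.
\end{itemize}
By \eqref{id1}, $\Im z=\{c-I(\om)\}\Im\om$, so $I(\om(z))<c$. Since
$tw/(w-t)=t+t^2/(w-t)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bdd}
 |z-c\,\om(z)|\le b+b\sqrt c .
\end{equation}
Hence $\om_x=\lim_{z\to x}\om(z)$ exists for $x>0$, and
\begin{equation}\label{dens}
 h(x)=\frac{\Im\om_x}{\pi c\,|\om_x|^2}.
\end{equation}
Fix $R\ge2b$ such that $|\om_x|\le R/2$ for all $x\in(0,X]$ and all $H$. If
$h(x)>0$, then $I(\om_x)=c$. As $I(w)\to1\ne c$ uniformly in $H$ when $w\to0$, this
forces $|\om_x|\ge\kappa$.

The next lemma is a half-plane analogue of the factorisation of \citet{BP}.

\begin{lemma}\label{fact}
For $x>0$ there is a positive measure $\rho$ of mass $c$ on
$[a,b]\cup\{\Re\om_x\}$ such that
\[ \Phi(w)-x=(w-\om_x)(w-\overline{\om_x})\,G_\rho(w),\qquad w\in\CC^+ .\]
Moreover, if $w\in\CC^+$ and $\Phi(w)=x$ is real, then $x>0$ and $w=\om_x$.
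\end{lemma}

\begin{proof}
Let $\om=\om(x+i\eta)$, $u=\Re\om$ and $d\rho_\eta=t^2|t-\om|^{-2}dH$. Using
$(w-\om)(w-\bar\om)-|t-\om|^2=(w-t)(w+t-2u)$ and $x=\Re\Phi(\om)$, we find
\[
 \Phi(w)-x=(w-\om)(w-\bar\om)G_{\rho_\eta}(w)+\{c-I(\om)\}(w-u).
\]
Let $\eta\downarrow0$ along a sequence for which $\rho_\eta$, of mass $I(\om)<c$,
converges weakly. If $\Im\om_x>0$, then $c-I(\om)=\eta/\Im\om\to0$. If $\om_x$ is
real, the last term is accounted for by placing the missing mass at $\om_x$. This
proves the formula. For the last assertion, \eqref{id1} gives $I(w)=c$ and $x>0$,
and $G_\rho$ has no zero in $\CC^+$.
\end{proof}

We now compare two measures $H,\wt H$ on $[a,b]$ and put $E=\Phi-\wt\Phi$. Suppose
that $h(x)>\wt h(x)$, and write
\[
 \om=\om_x,\qquad\wt\om=\wt\om_x,\qquad v=\Im\om>0,\qquad\Delta=|\om-\wt\om| .
\]
By \eqref{dens}, $h(x)\le Cv$. If $\Delta\le v/2$, then $\wt\om\in\CC^+$, and both
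points have modulus at least $\kappa$. Therefore
\begin{equation}\label{minv}
 h(x)-\wt h(x)\le C\min(v,\Delta).
\end{equation}
The measures $\rho,\wt\rho$ of Lemma~\ref{fact} live on $[-R/2,R/2]$. Taking
imaginary parts shows that $\mu=|G_\rho(\om)|$ and $\wt\mu=|G_{\wt\rho}(\om)|$ are
at least $\kappa v$. Since $\Phi(\om)=x$ and
$|\om-\overline{\wt\om}|\ge\max(v,\Delta)$, we get
\begin{equation}\label{Elow}
 |E(\om)|\ge\tfrac12\Delta(v+\Delta)\wt\mu\ge\kappa\Delta v^2 .
\end{equation}

\begin{lemma}\label{logstab}
If $T\ge1$ and $|E(w)|\le e^{-T}$ for $|w|=R$, then
$|h(x)-\wt h(x)|\le CT^{-1}e^{-\kappa Th(x)}$ for all $x>0$.
\end{lemma}

\begin{proof}
We may assume $h(x)>\wt h(x)$, because in the opposite case exchanging the measures
gives a stronger bound. Let $\tau=T/R$ and let $K\ge2$ be a large constant. If
$\tau v\le K$, the claim follows from $h(x)\le Cv$. Assume $\tau v>K$.

The Schwarz--Pick lemma for $-G_\rho:\CC^+\to\CC^+$ gives
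\begin{equation}\label{harn}
 |G_\rho(w)|\le|G_\rho(w')|\,\frac{|w-\overline{w'}|^2}{\Im w\,\Im w'},
 \qquad w,w'\in\CC^+,
\end{equation}
and likewise for $\wt\rho$. For $w\in\CC^+$ we also have $|w-\om|\le|w-\bar\om|$ and
\[
 |w-\wt\om|\le|w-\overline{\wt\om}|\le|w-\bar\om|\,(v+\Delta)/v .
\]
Put $S=v^2\mu+(v+\Delta)^2\wt\mu$. Bounding $\Phi-x$ and $\wt\Phi-x$ separately by
Lemma~\ref{fact}, we obtain
\[ |E(w)|\le\frac{S\,|w-\bar\om|^4}{v^3\,\Im w},\qquad w\in\CC^+ .\]

Apply the maximum principle to $E(w)e^{-i\tau w}(w-\bar\om)^{-4}$ on
$\{|w|\le R,\ \Im w\ge1/\tau\}$. On the chord its modulus is at most
$eS\tau/v^3$. On the arc it is at most $(2/R)^4$, which is at most $CS\tau/v^3$
because $S\ge\kappa v^3$. The disc $|w-\om|\le v/2$ lies in this region, so on this
disc
\[ |E(w)|\le\epsilon S,\qquad \epsilon=C\tau v\,e^{-\tau v/2}.\]
Here $\epsilon$ is as small as we wish when $K$ is large.

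At $w=\om+iv/2$, Lemma~\ref{fact} and \eqref{harn} give
$|\Phi(w)-x|\ge\kappa v^2\mu$ and $|\wt\Phi(w)-x|\le C(v+\Delta)^2\wt\mu$. Thus
$S\le C(v+\Delta)^2\wt\mu+C\epsilon S$, and so $S\le C(v+\Delta)^2\wt\mu$. At
$w=\om$, the first inequality in \eqref{Elow} now gives
$\Delta\le C\epsilon(v+\Delta)$. Hence
\[ \Delta\le C\epsilon v\le C\tau^{-1}e^{-\tau v/4}.\]
We conclude by \eqref{minv} and $h(x)\le Cv$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:alg}}

For $w\notin[a,b]$ let $\chi(w)$ be the square root of $(w-b)/(w-a)$ with positive
real part, and put
\[
 B(w)=\prod_{j=1}^N\frac{\chi(w)-y_j}{\chi(w)+y_j},\qquad
 r(w)=\frac12\Big\{B(w)+\frac1{B(w)}\Big\}.
\]
The points $w_j=-1/(cs_j)>b$ satisfy $\chi(w_j)=y_j$ and $E(w_j)=0$. The function
$r$ is even in $\chi$, hence rational in $w$. It is finite at infinity, its only
poles are simple poles at the $w_j$, and $|r|\le1$ on $[a,b]$. So, as a function of
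$t$, $\{r(w)-r(t)\}/(w-t)$ is a linear combination of the $(w_j-t)^{-1}$. It
follows that
\[ r(w)E(w)=w\int\frac{t\,r(t)}{w-t}\,d(H-\wt H)(t).\]
We use this when $|B(w)|\le1/2$, so that $|r|\ge3/(8|B|)$, and the definition of
$E$ otherwise. In both cases
\begin{equation}\label{interp}
 |E(w)|\le\frac{6b\,|w|\,|B(w)|}{\dist(w,[a,b])}.
\end{equation}
Every factor of $B$ has modulus less than one. The nodes in $[1/3,1/2]$ therefore
give $|B|\le e^{-\kappa N}$ on any fixed compact set disjoint from $[a,b]$. Taking
the circle $|w|=R$, we get \eqref{point} for large $N$ from Lemma~\ref{logstab}.
For bounded $N$ it is trivial, since the densities are uniformly bounded.

For the other assertions we may assume by symmetry that $h(x)>\wt h(x)$. Then
$I(\om)=c$, and \eqref{minv}, \eqref{Elow}, \eqref{interp} yield
\begin{equation}\label{quarter}
 h(x)-\wt h(x)\le C\min\{v,\,|B(\om)|v^{-3}\}\le C\min\{v,\,|B(\om)|^{1/4}\}.
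\end{equation}

\medskip\noindent\textbf{Assertion 1.}\quad
It suffices to show that $\dist(\om,[a,b])\ge\kappa$. Otherwise there is a sequence
along which $\om$ tends to some $u\in[a,b]$ and the measures converge weakly to
some $H$. By Fatou's lemma for weak convergence,
\begin{equation}\label{fatou}
 \int\frac{t^2\,dH(t)}{(u-t)^2}\le c .
\end{equation}
The integrand is at least $a^2/(b-a)^2$, with equality only for $t=a$, $u=b$. So
\eqref{fatou} is impossible if $b/a<r_c$, and it forces $H=\delta_a$ if $b/a=r_c$.

For $\beta>0$ the members of $\CF_\beta(L)$ are uniformly H\"older of order
$\min(\beta,1)$. By the Arzel\`a--Ascoli theorem, $H$ is then the law of a H\"older
function $g$ of that order with range $[a,b]$. This excludes $H=\delta_a$. If
$\beta\ge1/2$, choose $\la_0$ with $g(\la_0)=u$. Then
$\{g(\la)-u\}^2\le C|\la-\la_0|$, and the integral in \eqref{fatou} diverges.

\medskip\noindent\textbf{Assertion 2.}\quad
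Let $\sigma=c^{-1/2}$, so that $b-a=\sigma a$. Since $I(\om)=c$, some $t\in[a,b]$
satisfies $|\om/t-1|\ge\sigma$. By convexity in $1/t$ this holds for $t=b$ or for
$t=a$. In the first case $\dist(\om,[a,b])\ge\sigma(b-a)$, and
$|B(\om)|\le e^{-\kappa N}$.

In the second case $|\chi(\om)^2-1|=(b-a)/|\om-a|\le1$, so that
$|\arg\chi(\om)|\le\pi/4$ and $|\chi(\om)|\le\sqrt2$. If $|\chi(\om)|<e^{-\sqrt n}$,
then $v\le|\om-b|\le Ce^{-2\sqrt n}$. If not, at least $\sqrt n-1$ of the first $n$
nodes satisfy $e^{-2}\le y_j/|\chi(\om)|\le e^2$. Each of them contributes a factor
of modulus at most $e^{-\kappa}$ to $B(\om)$. In all cases \eqref{quarter} gives the
claim.\qed

\subsection*{Proof of Theorem~\ref{th:main}}

Only the lower bounds remain. We use the standard argument of information-based
complexity \citep{TWW}. Run an algorithm on a measure $H_0$ from the class, and let
$\psi_1,\dots,\psi_N$ be the general calls that it makes. Suppose that $H_1$ is also
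from the class and that
\begin{equation}\label{fool}
 \int\psi_j\,d(H_1-H_0)=0,\qquad 1\le j\le N .
\end{equation}
The algorithm then makes the same calls and returns the same output for $H_1$. Its
worst-case error is thus at least $\delta/2$, where $\delta=\|h_1-h_0\|_\infty$.
Note that \eqref{fool} consists of $2N$ real linear conditions.

To check membership in the class, write
$\|q\|_{(\beta)}=\sum_{k\in\Z}(1+|k|)^\beta|\widehat q_k|$ for a $2\pi$-periodic
function $q$. This is a Banach algebra norm. If $q=\log(2\pi f)$ is even, then
$\exp(\widehat q_0/2+\sum_{k\ge1}\widehat q_ke^{ik\la})$ defines a real filter with
spectral density $f$ and weighted norm at most $\exp\|q\|_{(\beta)}$. So it is enough
to check the range of $2\pi f$ and to bound $\|\log(2\pi f)\|_{(\beta)}$
independently of $N$ and of the algorithm.

In the first two cases we bound $\delta$ from below through $E=\Phi_1-\Phi_0$.

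\begin{lemma}\label{inverse}
For $w$ in a fixed bounded subset of $\CC^+$ with $I_0(w)<c$,
\[ |E(w)|\le\frac{C\delta}{\dist(\Phi_0(w),[0,X])\,\dist(w,[a,b])}.\]
\end{lemma}

\begin{proof}
Put $z=\Phi_0(w)\in\CC^+$ and $w'=\om_1(z)$. By (S1), $w=\om_0(z)$, and by
\eqref{bdd} both $z$ and $w'$ are bounded. The two LSDs have the same mass at the
origin, so
\[
 |w-w'|=c\,|ww'|\,\Big|\int_0^X\frac{h_1(x)-h_0(x)}{x-z}\,dx\Big|
 \le\frac{C\delta}{\dist(z,[0,X])}.
\]
Finally $E(w)=\Phi_1(w)-\Phi_1(w')$. By \eqref{id2}, the Cauchy--Schwarz inequality
and $I_1(w')<c$, its modulus is at most $|w-w'|\{c+b\sqrt c/\dist(w,[a,b])\}$.
\end{proof}

\noindent\textbf{Case 1.}\quad
Let $g_0(\la)=\frac{a+b}2+\frac{b-a}2\cos\la$, with law $H_0$, and let $m=2N+1$.
Let $H_1$ be the image under $g_0$ of the measure
$(1+\sum_{k=1}^m\alpha_k\cos k\la)\,d\la/2\pi$. We can choose real $\alpha_k$
satisfying \eqref{fool} with $\max|\alpha_k|=e^{-m}$. The odd map
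$\Theta(\la)=\la+\sum\alpha_kk^{-1}\sin k\la$ tends to the identity in every $C^r$
norm as $N\to\infty$. For large $N$, $H_1$ is therefore the law of the even function
$g_1=g_0\circ\Theta^{-1}$. Its range is $[a,b]$ and $\|\log g_1\|_{(\beta)}$ is
bounded.

On a large fixed circle we have $I_0<c$ and $|\Phi_0|\ge X+1$. By
Lemma~\ref{inverse} and conjugation, $|E|\le C\delta$ there. Since
\begin{equation}\label{laurent}
 E(w)=\sum_{j\ge1}w^{1-j}\int t^j\,d(H_1-H_0)(t),\qquad|w|>b,
\end{equation}
the $j$-th moments differ by at most $C^j\delta$. The $k$-th Chebyshev polynomial
of $[a,b]$ has coefficients of modulus at most $C^k$, and its integral against
$H_1-H_0$ is $\alpha_k/2$. Hence $e^{-m}\le C^m\delta$, that is, $\delta\ge e^{-CN}$.

\medskip\noindent\textbf{Case 2.}\quad
Let $m$ be the least integer with $m^2\ge2N+2$. Put $\veps=e^{-4m}$ and, for
$1\le j\le m^2$,
\[ \eta_j=(b-a)e^{-j/m},\qquad t_j=b-\eta_j,\qquad w_j=b+e^{i\pi/4}\eta_j .\]
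With $U$ the uniform law on $[a,b]$, define
\[
 H_0=(1-2\veps)\delta_a+\veps U+\frac{\veps}{m^2}\sum_j\delta_{t_j},\qquad
 H_1=H_0+\frac{\veps}{m^2}\sum_j\alpha_j\delta_{t_j}.
\]
We choose real $\alpha_j$ satisfying \eqref{fool}, $\sum\alpha_j=0$ and
$\max|\alpha_j|=1$.

The measure $H_i$ is the law of $g_i(\la)=Q_i(|\la|/\pi)$, $|\la|\le\pi$, where
$Q_i$ is its quantile function. Since $H_i\ge\veps U$, the function $g_i$ has range
$[a,b]$, and $q=\log(g_i/a)$ has Lipschitz constant at most $C/\veps$. Also $q$
vanishes outside a set of measure $4\pi\veps$. Splitting its Fourier series at
$|k|=1/\veps$ and using the Cauchy--Schwarz inequality, we get
\[ \|q\|_{(0)}\le C\veps^{-1/2}\|q\|_{L^2}+C\veps^{1/2}\|q'\|_{L^2}\le C .\]

As $a^2/(b-a)^2=c$, we have for large $m$
\[
 I_0(w_k)\le\frac{a^2}{(b-a+\eta_k/\sqrt2)^2}+\frac{2\veps b^2}{\eta_k^2}
 \le c-\kappa\eta_k .
\]
Thus $\Im\Phi_0(w_k)\ge\kappa\eta_k^2$, and Lemma~\ref{inverse} gives
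$|E(w_k)|\le C\delta e^{3m}$.

Now $E(w)/w=\sum_j\gamma_j/(w-t_j)$ with $\gamma_j=\veps\alpha_jt_j/m^2$. Multiplied
by $\prod_l(w-t_l)$, this is a polynomial of degree less than $m^2$. Apply Lagrange
interpolation at the $w_k$ and evaluate at $t_j$. Since
$|w_k-t_l|\le\eta_k+\eta_l$ and $|w_k-w_l|=|t_k-t_l|=|\eta_k-\eta_l|$, we obtain
\[
 |\gamma_j|\le\sum_k\frac{|E(w_k)|}{|w_k|}\,
 \frac{4\eta_j\eta_k}{\eta_j+\eta_k}\,W_jW_k,\qquad
 W_j=\prod_{l\ne j}\frac{\eta_j+\eta_l}{|\eta_j-\eta_l|}
    =\prod_{l\ne j}\coth\frac{|j-l|}{2m}.
\]
We have $\log W_j\le4m\int_0^\infty\log\coth x\,dx\le Cm$. Taking $j$ with
$|\alpha_j|=1$ gives $\delta\ge e^{-Cm}$, as required.

\medskip\noindent\textbf{Case 3.}\quad
The classes decrease with $\beta$, so we may assume $0<\beta<1/2$. The spectral
density will be close to a devil's staircase. Its law $H_0$ is thin around of order
$N$ separate cells, and the calls cannot control all of them.

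Put $\Lambda=\log(b/a)$ and $t(y)=ae^{\Lambda y}$ for $y\in[0,1]$. Since $b/a>r_c$,
there are a closed interval $J\subset(0,1)$ of positive length and $\kappa_0>0$ with
\begin{equation}\label{J}
 \frac{a^2}{\{t(y)-a\}^2}\le c-2\kappa_0,\qquad y\in J .
\end{equation}
Fix $\nu,\gamma$ with $2<2\nu<\gamma<1/\beta$. We shall fix a large integer $m$ and
then a small $\veps\le1/2$, both independent of $N$. Let $n$ be the least integer
with $|J|m^n\ge8N$ and put $\ell=m^{-n}$. Thus $\ell\ge\kappa/N$. Define a
probability measure on $[0,1]$ by
\begin{equation}\label{Pi}
 \Pi_0=\pi_0\delta_0+\veps\sum_{j=1}^nm^{-\gamma j}\sum_{k=1}^{m^j}\delta_{km^{-j}}
 +\ell\,dy,
\end{equation}
where $\pi_0\ge0$ is the remaining mass. Let $Q_0$ be its quantile function and
$q_0(\la)=Q_0(|\la|/\pi)$. Take $2\pi f_0=t(q_0)$. This function has range $[a,b]$,
its logarithm is $\log a+\Lambda q_0$, and $H_0$ is the image of $\Pi_0$ under
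$t(\cdot)$.

\smallskip\emph{Step 1: $\|q_0\|_{(\beta)}$ is bounded.}
The estimate is of the kind used for sets with restricted digits; see for example
\citet{May}. Put $d_0=2$ and
\[ d_j=\veps\sum_{i=j}^nm^{i-j-\gamma i}+\ell m^{-j},\qquad1\le j\le n .\]
Then $d_{j-1}\ge md_j$ and $d_j\ge\veps m^{-\gamma j}$. If
$y=\sum_{j\le n}k_jm^{-j}$ with digits $0\le k_j<m$, counting atoms gives
$\Pi_0((0,y])=\sum_jk_jd_j$. Hence $dQ_0$ is the law of
$\pi_0+\sum_jk_jd_j+\ell^2V$, where the digits and $V\in[0,1]$ are independent and
uniform. Let
\[
 D(x)=\frac1m\Big|\sum_{l=0}^{m-1}e^{ilx}\Big|,\qquad
 S_j(k)=\prod_{i=1}^jD(\pi kd_i).
\]
Integration by parts gives, for $k\ge1$,
\begin{equation}\label{coef}
 |\widehat{(q_0)}_k|\le k^{-1}S_n(k)\min\{1,(k\ell^2)^{-1}\}.
\end{equation}

We claim that, with $\vartheta=C_0m^{-1}\log m$ and $C_0$ an absolute constant,
\begin{equation}\label{avg}
 \sum_{k\in Y\cap\Z}S_j(k)\le2|Y|\vartheta^j
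 \qquad\text{for every interval $Y$ with }|Y|\ge2/d_j .
\end{equation}
This is clear for $j=0$. For $j\ge1$, cover $Y$ by at most $3|Y|d_j/2$ periods of
$k\mapsto D(\pi kd_j)$. Cut each period into $m$ pieces of length
$2/(md_j)\ge2/d_{j-1}$. As $D(x)\le\min\{1,|m\sin(x/2)|^{-1}\}$, the suprema of this
function over the $m$ pieces sum to $O(\log m)$. Applying the case $j-1$ on each
piece proves \eqref{avg}.

For $K=1,2,4,\dots$ let $j\le n$ be the largest index with $K\ge2/d_j$. By
\eqref{coef}, \eqref{avg} and $S_n\le S_j$, the frequencies $K\le|k|<2K$ contribute
at most $CK^\beta\vartheta^j\min\{1,(K\ell^2)^{-1}\}$ to the norm. If $j<n$, then
$K<2\veps^{-1}m^{\gamma(j+1)}$, so all blocks with this $j$ contribute at most
$C(m^{\gamma\beta}\vartheta)^j$. The blocks with $j=n$ contribute at most
$C(m^{2\beta}\vartheta)^n$. Since $\gamma\beta<1$, we can take $m$ so large that
$m^{\gamma\beta}\vartheta\le1/2$. The norm is then bounded uniformly in $n$.

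\smallskip\emph{Step 2: good cells.}
Call $y\in J$ good if $\dist(y,m^{-j}\Z)\ge m^{-\nu j}$ for $1\le j\le n$. The cells
are the intervals $(k\ell,(k+1)\ell)\subset[0,1]$, with centres $y_k$. A cell is good
if its centre is. The proportion of centres that fail the condition at level $j$ is
at most $4m^{(1-\nu)j}$. Take $m$ so large that these numbers sum to less than
$|J|/4$. Then there are at least $|J|m^n/2\ge4N$ good cells.

Let $H_{\rm at}$ be the atomic part of $H_0$, and let $u=t(y)$ with $y$ good. The
atoms of level $j$ in \eqref{Pi} contribute at most
\begin{equation}\label{level}
 C\veps\,m^{(2\nu-\gamma)j}
\end{equation}
to $I_{\rm at}(u)=\int t^2(u-t)^{-2}dH_{\rm at}(t)$, where $C$ depends only on $a,b$.
By \eqref{J} we can fix $\veps$ so small that
\begin{equation}\label{thin}
 I_{\rm at}(u)\le c-\kappa_0 .
\end{equation}

\smallskip\emph{Step 3: a perturbation that the calls do not see.}
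Let $\varphi(\xi)=\frac12\operatorname{sgn}\xi$ for $|\xi|<1/2$, and $\varphi=0$
elsewhere. For a real vector $\alpha$ indexed by the good cells, put
\[ \Pi_1=\Pi_0+\ell\sum_k\alpha_k\,\varphi\Big(\frac{y-y_k}\ell\Big)dy,\]
and let $H_1$ be its image under $t(\cdot)$. The vectors satisfying \eqref{fool} form
a subspace of at least half the full dimension. Taking the trace, we see that the
orthogonal projection on it has a diagonal entry at least $1/2$. (This is Stechkin's
argument for widths; see \citealp{Pin}.) We take for $\alpha$ the corresponding
column. So $\sum\alpha_k^2\le1$, and $\alpha_*\ge1/2$ for one good cell, with centre
$y_*$.

The mass $\ell^2$ of each cell is unchanged. Hence the quantile function $Q_1$ of
$\Pi_1$ differs from $Q_0$ only on one interval of length $\ell^2$ for each good cell,
and there $|Q_1'-Q_0'|\le|\alpha_k|/\ell$. It follows that
$\int|Q_1'-Q_0'|^2\le1$. For $q_1(\la)=Q_1(|\la|/\pi)$, the Cauchy--Schwarz
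inequality and $\beta<1/2$ give $\|q_1-q_0\|_{(\beta)}\le C$. Both measures therefore
come from $\CF_\beta(L)$ when $L$ is large.

\smallskip\emph{Step 4: $\delta\ge\kappa\ell$ for large $N$.}
Suppose instead that $\delta/\ell\to0$ along a sequence of algorithms with
$N\to\infty$. Put $u=t(y_*)$ and
\[ P_N(\xi)=\sum_k\alpha_k\,\varphi\Big(\xi-\frac{y_k-y_*}\ell\Big).\]
These functions are bounded in $L^2(\R)$, with $|P_N|\le1/2$ and
$\int P_N\varphi\ge1/8$. Along a subsequence, $u$ converges,
$c-I_{\rm at}(u)\to k_0\ge\kappa_0$, and $P_N$ converges weakly in $L^2$ to some
$P\ne0$ with $|P|\le1/2$.

Set $w=u(1+\Lambda\ell\zeta)$, with $\zeta$ in a compact subset of $\CC^+$. We split
$\Phi_1(w)$ into three parts. Let $\Phi_{\rm at}(w)$ be $cw$ plus the contribution of
the atoms. The ratio $(u-t)/(w-t)$ is bounded for real $t$, and it tends to one
uniformly over the atom $a$ and the atoms of any fixed level. So \eqref{id2} and the
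summable bound \eqref{level} give
\[ \Phi_{\rm at}(w)-\Phi_{\rm at}(u)=u\Lambda\ell\zeta\,\{k_0+o(1)\}.\]
The term $\ell\,dy$ in \eqref{Pi} contributes
\[
 \frac{\ell w}\Lambda\int_a^b\frac{dt}{w-t}
 =\frac{\ell u}\Lambda\Big\{\log\frac{u-a}{b-u}-i\pi+o(1)\Big\}.
\]
The perturbation contributes
\[
 \frac{\ell w}\Lambda\int
 \frac{\Lambda\ell\,e^{\Lambda\ell\xi}}{1+\Lambda\ell\zeta-e^{\Lambda\ell\xi}}\,
 P_N(\xi)\,d\xi
 =\frac{\ell u}\Lambda\Big\{\int\frac{P(\xi)}{\zeta-\xi}\,d\xi+o(1)\Big\}.
\]
Indeed the kernel, restricted to $0\le y_*+\ell\xi\le1$, is $O(1/(1+|\xi|))$ and
converges in $L^2(d\xi)$ to $(\zeta-\xi)^{-1}$.

Consequently there are real numbers $x_N$ such that
$\Lambda\{\Phi_i(w)-x_N\}/(u\ell)\to\Psi_i(\zeta)$ locally uniformly in $\CC^+$,
where
\[
 \Psi_0(\zeta)=k_0\Lambda^2\zeta-i\pi,\qquad
 \Psi_1(\zeta)=\Psi_0(\zeta)+\int\frac{P(\xi)}{\zeta-\xi}\,d\xi .
\]
The function $\Psi_0$ maps the line $\Im\zeta=v_0=\pi/(k_0\Lambda^2)$ onto $\R$. The
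imaginary part of the last integral is $-\pi$ times the Poisson integral of $P$. It
is at most $\pi/2$ in modulus. It is also nonzero at some point $\xi_0+iv_0$, since
convolution with a Poisson kernel is injective on $L^2$. On the vertical line through
$\xi_0$, $\Im\Psi_1$ is negative near the real axis and positive far from it. So
there is $\zeta_1\in\CC^+$ with $\Psi_1(\zeta_1)$ real and $\Im\zeta_1\ne v_0$.
Choose $\zeta_0$ with $\Im\zeta_0=v_0$ and $\Psi_0(\zeta_0)=\Psi_1(\zeta_1)$.

Let $x=x_N+u\ell\,\Psi_1(\zeta_1)/\Lambda$. By Hurwitz's theorem, the equation
$\Phi_i(w)=x$ has a root $u\{1+\Lambda\ell(\zeta_i+o(1))\}$ in $\CC^+$ for $i=0,1$.
By Lemma~\ref{fact} and \eqref{dens}, $x>0$ and
\[ h_1(x)-h_0(x)=\frac{\Lambda\ell}{\pi cu}\,\{\Im\zeta_1-v_0+o(1)\}.\]
This contradicts $\delta/\ell\to0$. Hence $\delta\ge\kappa/N$, and the theorem is
proved.\qed

\subsection*{Proof of Theorem~\ref{th:mom}}

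By the expansion \eqref{laurent} and $R\ge2b$, equality of the first $N$ moments
gives $|\Phi-\wt\Phi|\le2R\,2^{-N}$ on $|w|=R$. Lemma~\ref{logstab} yields
\eqref{point} for large $N$, and it is trivial for bounded $N$. If $b/a>r_c$, the
construction of Case~3 with $\psi_j(t)=t^j$ gives two measures with the same first
$N$ moments and $\|h_1-h_0\|_\infty\ge\kappa/N$.\qed

\subsection*{Proof of Proposition~\ref{prop}}

Let $f\in\CF_{1/2}(L)$, $x>0$ and $h(x)=0$. Then $u=\om_x$ is real and nonzero, and
$I(u)\le c$ by Fatou's lemma. We saw after \eqref{fatou} that $I=\infty$ on $[a,b]$.
So $u\notin[a,b]$ and $\Phi(u)=x$. The function $I$ is strictly monotone on each
component of $\R\setminus[a,b]$. Hence $\Phi'=c-I$ is positive at points arbitrarily
close to $u$. By (S3), $x$ is not an interior point of the support of $F$.

For the second assertion let $n\to\infty$ in \eqref{Pi}, with $m$ and $\veps$ fixed.
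The limit measure has support $[0,1]$, so its quantile function is continuous and is
the pointwise limit of the functions $Q_0$. By Step~1 and Fatou's lemma it defines an
$f\in\CF_\beta(L)$, whose law $H$ is purely atomic with support $[a,b]$. The points
$y\in J$ that are good at all levels form a compact set of measure at least $|J|/2$.
Let $Z$ be its image under $t(\cdot)$. As in \eqref{thin}, $I\le c-\kappa_0$ on $Z$.

For $u\in Z$ and $\eta>0$, \eqref{id1} gives $\Phi(u+i\eta)\in\CC^+$. As
$\eta\downarrow0$ this point tends to $x=\Phi(u)$, which is positive by \eqref{id1}.
By (S1) and (S2), $\om_x=u$, so $h(x)=0$. Since $u$ lies in the support of $H$, (S3)
shows that $x$ lies in the support of $F$. Finally, \eqref{id2} and the
Cauchy--Schwarz inequality give $|\Phi(u)-\Phi(u')|\ge\kappa_0|u-u'|$ on $Z$. Thus
$\Phi(Z)$ has positive Lebesgue measure.\qed

\begin{thebibliography}{99}

\bibitem[Baik et al.(2005)]{BBP}
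Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest
eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33,
1643--1697.

\bibitem[Berkson and Porta(1978)]{BP}
Berkson, E. and Porta, H. (1978). Semigroups of analytic functions and composition
operators. \emph{Michigan Math. J.} 25, 101--115.

\bibitem[Biane(1997)]{Biane}
Biane, P. (1997). On the free convolution with a semi-circular distribution.
\emph{Indiana Univ. Math. J.} 46, 705--718.

\bibitem[Cortinovis and Ying(2023)]{CY}
Cortinovis, A. and Ying, L. (2023). Computing free convolutions via contour
integrals. arXiv:2305.01819.

\bibitem[Dobriban(2015)]{Dob}
Dobriban, E. (2015). Efficient computation of limit spectra of sample covariance
matrices. \emph{Random Matrices Theory Appl.} 4, 1550019.

\bibitem[Kong and Valiant(2017)]{KV}
Kong, W. and Valiant, G. (2017). Spectrum estimation from samples.
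\emph{Ann. Statist.} 45, 2218--2247.

\bibitem[Kwak et al.(2019)]{KLP}
Kwak, J., Lee, J.~O. and Park, J. (2019). Extremal eigenvalues of sample covariance
matrices with general population. arXiv:1908.07444.

\bibitem[Ledoit and Wolf(2017)]{LW}
Ledoit, O. and Wolf, M. (2017). Numerical implementation of the QuEST function.
\emph{Comput. Statist. Data Anal.} 115, 199--223.

\bibitem[Mar\v{c}enko and Pastur(1967)]{MP}
Mar\v{c}enko, V.~A. and Pastur, L.~A. (1967). Distribution of eigenvalues for some
sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.

\bibitem[Maynard(2019)]{May}
Maynard, J. (2019). Primes with restricted digits. \emph{Invent. Math.} 217,
127--218.

\bibitem[Merlev\`ede and Peligrad(2016)]{MePe}
Merlev\`ede, F. and Peligrad, M. (2016). On the empirical spectral distribution for
matrices with long memory and independent rows. \emph{Stochastic Process. Appl.}
126, 2734--2760.

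\bibitem[Musco et al.(2024)]{MMRS}
Musco, C., Musco, C., Rosenblatt, L. and Singh, A.~V. (2024). Sharper bounds for
Chebyshev moment matching, with applications. arXiv:2408.12385.

\bibitem[Newman(1964)]{New}
Newman, D.~J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.} 11,
11--14.

\bibitem[Olver and Nadakuditi(2012)]{ON}
Olver, S. and Nadakuditi, R.~R. (2012). Numerical computation of convolutions in
free probability theory. arXiv:1203.1958.

\bibitem[Pinkus(1985)]{Pin}
Pinkus, A. (1985). \emph{$n$-Widths in Approximation Theory}. Springer, Berlin.

\bibitem[Silverstein and Choi(1995)]{SC}
Silverstein, J.~W. and Choi, S.-I. (1995). Analysis of the limiting spectral
distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54,
295--309.

\bibitem[Traub et al.(1988)]{TWW}
Traub, J.~F., Wasilkowski, G.~W. and Wo\'zniakowski, H. (1988).
\emph{Information-Based Complexity}. Academic Press, Boston.

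\bibitem[Yao(2012)]{Yao}
Yao, J. (2012). A note on a Mar\v{c}enko--Pastur type theorem for time series.
\emph{Statist. Probab. Lett.} 82, 22--28. arXiv:1109.1612.

\end{thebibliography}

\end{document}
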